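# Some results on memory in negative semidefinite networks of low rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Failed unlearning drives a Hopfield-type network to a negative synaptic matrix of rank one, which has no associative memory (Semenov & Shuvalova, 1995). We show that this breakdown does not extend to rank two. For $N\ge1000r^2$ we construct a negative semidefinite matrix of rank two on $N$ spins that retrieves at least $2^{\lfloor N/(1000r^2)\rfloor}$ states from any $r$ errors. We also prove that the largest attraction radius among negative semidefinite matrices of rank at most $k$ is $(1/4+o(1))N$ for $2\le k=o(N^{1/3})$. The dynamics is sequential at zero temperature, without self-interactions, and zero fields are resolved at random.

## 1 INTRODUCTION

Unlearning was proposed as a way of improving a Hebbian memory without presenting the patterns again (Hopfield et al., 1983). Its convergent version (Plakhov & Semenov, 1994) starts from the Hebb matrix and iterates

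$$J^{(m+1)}=J^{(m)}-\varepsilon N^{-1}J^{(m)}S^{(m)}S^{(m)T}J^{(m)}$$

with random states $S^{(m)}\in\{\pm1\}^N$. If $\varepsilon$ is too large, the normalized matrix tends to $-\xi\xi^T$ for a unit vector $\xi$. Semenov & Shuvalova (1995) proved that any metastable state of this limit can be reached from any other by repeatedly flipping one spin and letting the network relax. Thus neither single states nor clusters of states can act as memories. One might expect the same of every negative semidefinite matrix of small rank, perhaps with a few flips per step instead of one. Here we examine how far their theorem extends.

The model is as follows. A randomly chosen spin takes the sign of its local field $h_i=\sum_{j\ne i}J_{ij}S_j$, and a coin is tossed if $h_i=0$. A flip is therefore *allowed* when it does not raise the energy $H=-\frac12\sum_{i\ne j}J_{ij}S_iS_j$. For an integer $r\ge1$, a state is *$r$-stable* if no flip is allowed in it and the dynamics ends there with probability one from every state within Hamming distance $r$. The largest such $r$ is its attraction radius.

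A negative semidefinite matrix of rank at most $k$ has the form $J_{ij}=-v_i\cdot v_j$ with $v_i\in\mathbf R^k$. Put $x(S)=\sum_jS_jv_j$. Then $H=|x(S)|^2/2+\text{const}$, and the flip of spin $i$ is allowed exactly when

$$S_i\,v_i\cdot x(S)\ge|v_i|^2. \tag{1}$$

Any symmetric matrix becomes negative semidefinite after a shift of its diagonal, so the real restriction is the rank. The results are these:

I. At rank one there is no 1-stable state. This is essentially the result of Semenov & Shuvalova.

II. At rank two there can be exponentially many $r$-stable states, for every fixed $r$ (Proposition 1).

III. Rank two permits the radius $\lfloor(N-3)/4\rfloor$, and rank $k$ permits at most $N/4+O((kN)^{3/4})$ (Propositions 2 and 3).

An $r$-stable state cannot be left by $r$ flips followed by relaxation. Hence the connectivity theorem fails at rank two even with almost $N/4$ flips per step. After normalization, our examples can be taken arbitrarily close to a matrix $-\xi\xi^T$. The matrices and the stored states are specially designed, and we do not claim that unlearning produces them.

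Large families of error-correcting states are already known. Uncoupled ferromagnetic blocks give the simplest example, and others are due to Hillar & Tran (2018) and Chaudhuri & Fiete (2017). These networks have a better trade-off between capacity and noise than ours, but their rank grows with $N$. Podlaski & Machens (2024) store patterns in inhibitory spiking networks whose rank is proportional to $N$. Our device of confining the activity by one strong inhibitory direction also appears in their work.

For comparison, if $J_{ij}=+v_i\cdot v_j$, every $r$-stable state satisfies $S_i=\operatorname{sgn}(v_i\cdot x(S))$. At rank two there are then at most $2N$ such states (Cover, 1965). We know of no earlier network of bounded rank with exponentially many error-correcting states.

## 2 STORAGE CAPACITY AT RANK TWO

**Proposition 1.** *For $r\ge1$ and $N\ge1000r^2$ there is a negative semidefinite $N\times N$ matrix of rank two with at least $2^{\lfloor N/(1000r^2)\rfloor}$ states that are $r$-stable. Retrieval succeeds for every order of allowed flips and meets no zero field.*

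We first describe the matrices used in both of our constructions. Take an odd number $n$ of spins, fix real numbers $\eta_i,\delta_i$, with the $\delta_i$ taking both signs, and set

$$v_i=(K+\eta_i,\ \sqrt K\,\delta_i). \tag{2}$$

For large $K$ the rank is two. As $K\to\infty$, the normalized matrix tends to $-\xi\xi^T$ with $\xi=n^{-1/2}(1,\dots,1)$. Write $M=\sum_jS_j$. Then

$$-h_i=(K^2+K\eta_i)(M-S_i)+KF_i+O(1),\qquad F_i=\sum_{j\ne i}(\eta_j+\delta_i\delta_j)S_j. \tag{3}$$

When $F_i\ne0$, we say that spin $i$ *prefers* the sign $-\operatorname{sgn}F_i$. For sufficiently large $K$, (3) gives two rules, and all the fields they involve are nonzero.

(a) If $|M|\ge3$, the spins that may flip are exactly those with the sign of $M$.

(b) If $|M|=1$, a spin with $S_i=-M$ cannot flip. A spin with $S_i=M$ and $F_i\neq0$ may flip exactly when it prefers $-M$.

Suppose we start with at most $r$ errors relative to a pattern having $|M|=1$. Initially $|M|\le2r+1$. By (a), the network reaches $|M|=1$ after at most $r$ flips, and hence with at most $2r$ errors. From then on $M$ alternates between $1$ and $-1$. It suffices to analyse this second stage.

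The network can afterwards be enlarged to any size $N>n$ by adding spins with $v_i=(\theta,0)$. For small $\theta>0$ they change the sign of no nonzero field, and their own fields have the sign of $-M$, where $M$ is still summed over the original spins. They therefore follow the original network without disturbing retrieval. In the limit $\theta\to0$ they only append zeros to $\xi$.

*Proof of Proposition 1.* Put $\Lambda=4r+3$, $q=2\Lambda+1$ and $B=2\lfloor N/(1000r^2)\rfloor$. Take $B$ blocks, each made of three groups of identical spins:

| group | size | sign | $\delta$ | $\eta$ |
|---|---|---|---|---|
| $a$ | $2q^2$ | $+$ | $-2$ | $-2$ |
| $b$ | $3q$ | $+$ | $2q$ | $-2q^2$ |
| $c$ | $1$ | $-$ | $2q^2$ | $-6q^3-4q^2$ |

In block $\mu=1,\dots,B$, multiply $\delta$ by $\Gamma^\mu$ and $\eta$ by $\Gamma^{2\mu}$. The large constant $\Gamma$ is chosen below, before $K$. Number the groups $1,\dots,3B$, block by block, in the order $a,b,c$.

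With the listed signs, both $\sum\delta_iS_i$ and $\sum\eta_iS_i$ vanish on each block. Our patterns are obtained by reversing the signs in exactly half of the blocks, so that $\sum S_i$ vanishes on the whole network. There are $\binom B{B/2}\ge2^{B/2}$ patterns.

Finally, delete one spin from group 1. The remaining number $n=B(2q+1)(q+1)-1$ is odd. It is less than $N$, because $(2q+1)(q+1)\le496r^2$.

For groups $j,l$ define $G_{jl}=\eta_l+\delta_j\delta_l$. We claim that, for large $\Gamma$,

$$G_{ll}>0,\qquad G_{jl}<0\quad(j<l),\qquad |G_{jl}|>\Lambda|G_{jm}|\quad(j\le l,\ m<l). \tag{4}$$

The values within an unscaled block are given below. The additional row $0$ corresponds to $\delta_j=0$.

| $j\backslash l$ | $a$ | $b$ | $c$ |
|---|---|---|---|
| $0$ | $-2$ | $-2q^2$ | $-6q^3-4q^2$ |
| $a$ | $2$ | $-2q^2-4q$ | $-6q^3-8q^2$ |
| $b$ | $-4q-2$ | $2q^2$ | $-2q^3-4q^2$ |
| $c$ | $-4q^2-2$ | $4q^3-2q^2$ | $4q^4-6q^3-4q^2$ |

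The signs are as required. In absolute value, every ratio of an entry to its left neighbour exceeds $q-2$, except the first ratio in row $b$, which is $q^2/(2q+1)$. So all these ratios exceed $(q-1)/2=\Lambda$.

Now let $l$ belong to block $\mu$, let $j,m\le l$, and let $\Gamma\to\infty$. If $m$ is in an earlier block, then $\Gamma^{-2\mu}G_{jm}\to0$. Otherwise this quantity tends to the tabulated entry, with row $0$ used when $j$ is in an earlier block. This proves (4).

Fix a pattern, and let $s_m$ be the opposite of its sign on group $m$. For a state with $e_m$ errors in group $m$, put $y_1=2e_1+1$ and $y_m=2e_m$ for $m>1$. The extra unit accounts for the deleted spin. Since the three sums vanished before the deletion, for a spin $i$ in group $j$ we have

$$M=\sum_my_ms_m,\qquad F_i=\sum_my_ms_mG_{jm}-S_iG_{jj}. \tag{5}$$

Suppose that $|M|=1$ and that there are at most $2r+1$ errors, so that $\sum y_m\le\Lambda$. Let $l$ be the largest index with $y_l>0$, and put $s=s_l$. For $j>l$, the term $-S_iG_{jj}$ dominates $F_i$ by (4). Spins in these groups prefer their present sign and cannot flip.

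If $l=1$, then $y_1=|M|=1$ and the state is the pattern itself. The spins of group 1 have sign $-M$, so no flip is allowed.

If $l>1$, then $y_l\ge2$. In group $l$ the dominant term of $F_i$ is $(y_ls-S_i)G_{ll}$, so these spins prefer the correct sign $-s$. In a group $j<l$ the dominant term is $y_lsG_{jl}$, since the absolute values of the other coefficients sum to less than $\Lambda$. These spins prefer $s$. Rule (b) leaves two cases.

(i) $M=s$. The spins that may flip are exactly the wrong spins of group $l$. The next flip corrects an error.

(ii) $M=-s$. The spins that may flip are exactly those of sign $-s$ in groups below $l$. Such a spin exists: by (5), the $y_m$ with $s_m=-s$ sum to at least $3$, and the deleted spin contributes at most $1$. The flip may create an error. However, it preserves $l$ and $s$ and leads to case (i).

Every new error is thus followed at once by a correction. Starting from at most $2r$ errors, we never exceed $2r+1$, so the analysis applies throughout. A flip is available until the pattern is reached, and each flip strictly lowers $H$. The network therefore ends at the pattern. ∎

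The construction uses widely separated scales, and high precision cannot be avoided in general. Suppose that a symmetric integer matrix of rank $k$, with $|J_{ij}|\le W$, has more than $(N+1)^{t-1}$ states that are $r$-stable, where $1\le t\le r$. We claim that

$$(2tW+1)^k\ge2^t. \tag{6}$$

By Sauer's lemma (Sauer, 1972), any family of that many states takes all $2^t$ values on some set of $t$ spins. The contribution of these spins to $JS$ is determined by $k$ of its coordinates, each an integer in $[-tW,tW]$. If (6) fails, some $r$-stable $S$ can be changed on these spins to $S'\ne S$ with $JS'=JS$, and so $H(S')=H(S)$. But any flip entering $S$ strictly lowers $H$, so $S'$ cannot relax to $S$, a contradiction.

For $r=\lfloor N^{1/3}\rfloor$, the capacity in Proposition 1 thus requires integer weights of $\Omega(N^{1/3}/\log N)$ bits at rank two.

## 3 LARGEST ATTRACTION RADIUS

How many errors can a negative semidefinite matrix of low rank correct? We begin with a short proof of statement I in the present terminology.

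At rank one the $v_i$ are numbers. Let $S$ admit no flip. Then $N\ge2$ and no $v_i$ vanishes, so after changing signs and relabelling we may assume $0<v_1\le\dots\le v_N$. Applying (1) to a spin with the sign of $x(S)$, if $x(S)\ne0$, gives $|x(S)|<v_N$.

Flip spin $N$, say to $+1$. Now $x>v_N$. If another positive spin has $v_i=v_N$, flip it, which restores $x=x(S)$. Otherwise, as long as $x\ge v_N$, there is a smaller positive spin. Its flip is allowed and reduces $x$ by less than $2v_N$. In either case we reach $|x|<v_N$ with spin $N$ still wrong. Since $|x|$ never increases, (1) forbids that spin from ever flipping back. So $S$ is not 1-stable.

A second dimension already gives a radius proportional to $N$.

**Proposition 2.** *For $N\ge7$ and $r=\lfloor(N-3)/4\rfloor$ there is a negative semidefinite $N\times N$ matrix of rank two with an $r$-stable state. Retrieval succeeds for every order of allowed flips and meets no zero field.*

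*Proof.* Use (2) with $n=4r+3$ spins, numbered from $0$. The pattern $\tau$ has $\tau_0=-1$, and its other components are $2r+2$ pluses and $2r$ minuses. Thus $M(\tau)=1$. With $\kappa=4r+1$, set

$$\delta_0=2\kappa,\quad\eta_0=-2\kappa,\qquad\delta_i=\tau_i,\quad\eta_i=-2\tau_i\quad(i\ge1).$$

Put $u=\sum_{j\ge1}\tau_jS_j$ and $u_i=u-\tau_iS_i$. From (3), $F_0=(2\kappa-2)u$, and for $i\ge1$

$$F_i=\begin{cases}-u_i,&\tau_i=1,\\-3u_i-4\kappa S_0,&\tau_i=-1.\end{cases}$$

Consider a state with $|M|=1$ and at most $2r$ errors. Then $u\ge2$ and $1\le u_i\le\kappa$. Hence spin $0$ prefers $-1$, the spins with $\tau_i=1$ prefer $+1$, and the remaining spins prefer $S_0$. Let $e_\pm$ count the errors at sites with $\tau_i=\pm1$, including site $0$. We have $M=1-2(e_+-e_-)$.

(i) $M=-1$. Then $e_+=e_-+1$, so there is a wrong spin with $\tau_i=1$, and it may flip. The number of errors is odd, so any flip leaves at most $2r$ errors.

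(ii) $M=1$. Only positive spins that prefer $-1$ may flip, and all such spins are wrong. If $S\ne\tau$, then $e_-=e_+\ge1$. Spin $0$ may flip if it is wrong. Otherwise any wrong spin with $\tau_i=-1$ may flip.

Thus the number of errors stays at most $2r$, and $H$ strictly decreases until $\tau$ is reached. There no flip is allowed. ∎

The Hebb matrix of a single pattern corrects almost $N/2$ errors. For negative semidefinite matrices of low rank, however, the fraction $1/4$ cannot be improved.

**Proposition 3.** *There is an absolute constant $C$ with the following property. Let $J$ be negative semidefinite of rank at most $k$, with zero fields resolved at random. If two distinct $r$-stable states are at Hamming distance $d$, then*

$$r\le d/4+C(kd)^{3/4}. \tag{7}$$

*In particular, taking the states $S$ and $-S$, every attraction radius is at most $N/4+C(kN)^{3/4}$.*

We shall use the Kolmogorov–Rogozin inequality (Petrov, 1975, Chapter III). Write $Q(X,\lambda)=\sup_zP(z\le X\le z+\lambda)$. For independent $X_j$ and $0<\lambda_j\le\lambda$, it states that

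$$Q\Big(\sum_jX_j,\lambda\Big)\le C_0\lambda\Big(\sum_j\lambda_j^2\big(1-Q(X_j,\lambda_j)\big)\Big)^{-1/2}, \tag{8}$$

where $C_0$ is absolute. All implied constants below are absolute as well.

*Proof.* Put $R=(kd)^{3/4}$. Since $r<d$, we may assume $k^3\le d$. No $v_i$ vanishes, because the flip of such a spin would always be allowed.

After changing signs and relabelling, the first state is $(1,\dots,1)$ and the second differs from it on $V=\{1,\dots,d\}$. For $D\subset V$, let $Z_D$ be the state that is negative exactly on $D$. Let $\mathcal A$ and $\mathcal A'$ consist of the states from which the dynamics ends with probability one at $Z_\emptyset$ and $Z_V$ respectively. These sets are disjoint and closed under allowed flips.

Assuming that (7) fails, we shall build a chain of states inside $\mathcal A\cup\mathcal A'$ that leads from one set to the other, and in which consecutive states can relax to a common state. This is impossible.

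*(i) A criterion for retrieval.* Fix $D$, and put $x=x(Z_D)$ and $U=\{i\in V:v_i\cdot x>0\}$. Call $i\in V$ *free* if $|v_i\cdot x|\le|v_i|^2$. We claim that $Z_D\in\mathcal A$ if at most $r$ members of $D$ are free or lie outside $U$.

Let $A$ consist of the other members of $D$, so that $v_i\cdot x>|v_i|^2$ on $A$. Then $Z_{D\setminus A}\in\mathcal A$, since $|D\setminus A|\le r$. For a nonempty $A'\subset A$, put $w=\sum_{i\in A'}v_i$. We have $x(Z_{D\setminus A'})=x+2w$, and

$$\sum_{i\in A'}\big(v_i\cdot(x+2w)-|v_i|^2\big)=\sum_{i\in A'}\big(v_i\cdot x-|v_i|^2\big)+2|w|^2>0.$$

By (1), some spin of $A'$ may flip in $Z_{D\setminus A'}$. Starting with $A'=A$ and repeating, we reach $Z_D$, which proves the claim.

Symmetrically, $Z_D\in\mathcal A'$ if at most $r$ members of $V\setminus D$ are free or lie in $U$.

*(ii) Merging two relaxations.* Call $I\subset V$ *coherent* if it can be ordered as $i_1,\dots,i_m$ with

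$$v_{i_j}\cdot(v_{i_1}+\dots+v_{i_{j-1}})\ge0\quad\text{for all }j.$$

If $I$ is coherent and disjoint from $D$, then allowed flips lead from $Z_D$ and $Z_{D\cup I}$ to a common state. Indeed, the fields $h,h'$ on spin $i_m$ in these two states satisfy

$$h'-h=2v_{i_m}\cdot(v_{i_1}+\dots+v_{i_{m-1}})\ge0.$$

Either $h\le0$ and the spin may flip in the first state, or $h'\ge0$ and it may flip in the second. After that flip the states differ only on $i_1,\dots,i_{m-1}$, and we continue by induction.

Every subset of $V$ splits into at most $k+1$ coherent parts. To see this, build a part by adding indices whose vectors have nonnegative inner product with its current sum. When no more can be added, start a new part. Every vector of a later part has negative inner product with the sum of an earlier part. The sums of the parts therefore have pairwise negative inner products, and $\mathbf R^k$ contains at most $k+1$ such vectors. Fix one such splitting for each subset of $V$.

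*(iii) A random chain.* Put $T=\lceil(d/k^3)^{1/4}\rceil$, so that

$$d/T\le R,\qquad Tk\sqrt{kd}\le2R. \tag{9}$$

Give the members of $V$ independent uniform labels from $\{1,\dots,4T\}$. Let $D_t$ consist of those with label at most $t$, and put $I_t=D_{t+1}\setminus D_t$. For $T\le t<3T$, pass from $Z_{D_t}$ to $Z_{D_{t+1}}$ by reversing the coherent parts of $I_t$ one after another. Call these states, at most $k+2$ in number, the $t$-th piece of the chain. By (ii), consecutive states can relax to a common state.

We next bound the number of free spins. Condition on $I_t$ and consider one state of the $t$-th piece. Its spins on $I_t$ and outside $V$ are now fixed. Its spins $Z_j$ on $V\setminus I_t$ are independent, each negative with probability $t/(4T-1)\in[1/4,3/4]$. For $i,j\in V\setminus I_t$ put

$$c_{ij}=\frac{v_i\cdot v_j}{|v_i|^2},\qquad \sigma_i=\sum_{j\in V\setminus I_t}\min(c_{ij}^2,1).$$

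Spin $i$ is free exactly when $\sum_jc_{ij}Z_j$ lies in a certain fixed interval of length $2$. Apply (8) with $\lambda=2$ and $\lambda_j=\min(|c_{ij}|,1)$, omitting zero coefficients. Since $Q(c_{ij}Z_j,\lambda_j)\le3/4$, spin $i$ is free with probability $O(\sigma_i^{-1/2})$.

Let $\hat v_i=v_i/|v_i|$. If $|v_i|\le|v_j|$, then $\min(c_{ij}^2,1)\ge(\hat v_i\cdot\hat v_j)^2$. Hence every $A\subset V\setminus I_t$ satisfies

$$\sum_{i\in A}\sigma_i\ge\frac12\sum_{i,j\in A}(\hat v_i\cdot\hat v_j)^2\ge\frac{|A|^2}{2k}.$$

The last inequality holds because the Gram matrix has trace $|A|$ and rank at most $k$. It follows that the $m$-th smallest $\sigma_i$ is at least $m/(2k)$. Summing over $m$, the expected number of free spins outside $I_t$ is $O(\sqrt{kd})$.

Now sum over all states of all $2T$ pieces, and use (9) and Markov's inequality. With probability at least $2/3$, for every $t$, every state of the $t$-th piece has $O(R)$ free spins outside $I_t$.

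As $x$ ranges over $\mathbf R^k$, there are at most $(d+1)^k$ sets $\{i\in V:v_i\cdot x>0\}$. This follows from Sauer's lemma, since such half-spaces cannot shatter $k+1$ vectors. Let $Y$ be one of these sets or its complement in $V$. By Hoeffding's inequality, $|D_t\cap Y|$ deviates from its mean by more than $C_1R$ with probability at most $2\exp(-2C_1^2k^{3/2}d^{1/2})$. For a large absolute $C_1$, a union bound shows that, with probability at least $2/3$,

$$\Big||D_t\cap Y|-\frac t{4T}|Y|\Big|\le C_1R\quad\text{for all }t\text{ and }Y. \tag{10}$$

Fix labels for which both events occur. Taking $Y=V$ in (10) and using (9) gives $|I_t|=O(R)$.

Consider any state of the $t$-th piece, with $U$ as in (i), and put $\beta=t/(4T)$. The spins in $I_t$ and the free spins number $O(R)$ in all. By (10), the two counts in (i) are therefore at most

$$\beta(d-|U|)+O(R)\qquad\text{and}\qquad(1-\beta)|U|+O(R).$$

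The product of the two main terms is at most $d^2/16$, so one of them is at most $d/4$.

If (7) fails with $C$ large enough, every state of the chain thus belongs to $\mathcal A\cup\mathcal A'$. By (10), the first state is within $d/4+O(R)$ of $Z_\emptyset$ and belongs to $\mathcal A$. Likewise the last belongs to $\mathcal A'$. Some two consecutive states then lie in different sets, and the common state to which they can relax lies in both. This contradiction proves (7). ∎

## 4 CONCLUSION

The memory breakdown proved for the limit of failed unlearning holds for all negative semidefinite matrices of rank one and for no larger rank. At rank two, suitably chosen matrices store exponentially many states with any fixed attraction radius. Rank two also attains the radius $(1/4-o(1))N$, which is asymptotically optimal among negative semidefinite matrices of rank $o(N^{1/3})$ when zero fields are resolved at random. We have not determined whether the exponent $N/r^2$ in Proposition 1 is best possible.
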